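# The Price of an Unknown Terminal Time in Sensor Scheduling for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Kalman filter sensor scheduling when the time at which the estimate will be needed is not known. A schedule is scored by the reduction in the log determinant of the error covariance. At each time $t$ it is compared with the best schedule of length $\min(t,T)$, for a given horizon $T$. Process noise is allowed and the sensors are arbitrary. The main assumption is that a time update does not increase the initial covariance, as holds for a process in steady state.

In the worst case, the greedy algorithm loses a factor of exactly $T$, and the best deterministic schedule loses between $\sqrt T$ and $2\sqrt T+2$. The best random schedule loses, in expectation, exactly $H_T=1+\frac12+\dots+\frac1T$. With $n$ states, the worst-case loss of the best random schedule is $\Theta(\min\{n,\log T\})$. The guarantees use subadditivity under concatenation in place of submodularity. For the trace and the largest eigenvalue, even random schedules can lose a factor arbitrarily close to $T$.

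## 1 Introduction

A sensor network often runs for a long time before its estimate is used. An alarm or an operator's query may then call for the current state without notice. If only a few sensors can be active at once, the network must divide its effort between information that is valuable now and information that lasts.

Jawaid and Smith [9] study the error covariance at a terminal time. They show that its log determinant is sequence submodular if there is no process noise and the initial covariance and sensors satisfy certain Lyapunov inequalities. The greedy algorithm then attains a constant fraction of the optimum. That algorithm never uses the terminal time, so a single schedule is near optimal for all terminal times at once.

With process noise, this guarantee fails. We ask whether the fault lies with the greedy rule, or with every schedule that does not know when it will be stopped. *How much is it worth to know the terminal time?*

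**Related work:** Guarantees under process noise have been obtained by estimating the whole trajectory instead of the current state [13], and through approximate supermodularity with system-dependent constants [5]. Selecting a fixed sensor set for the steady-state error is hard to approximate [15]. A recent survey is [6]. For long-run average costs, periodic schedules approach the optimum [17], and random schedules are analyzed in [8]. These works fix one objective in advance. We know of no earlier bound on the best ratio that a single schedule can achieve against every terminal time.

**Incremental maximization:** The closest question concerns set functions, where one seeks an ordering whose every prefix is nearly optimal. A ratio of $2.618$ is achievable for functions that are monotone, subadditive and accountable [2], and $1.373$ for monotone submodular functions [3]. A cumulative variant appears in [18]. We borrow the competitive ratio from this literature. The results of [2,3], and those for sequence functions in [1,16], require that extending a solution never lowers its value. Under process noise old measurements lose their value, and no constant ratio is possible.

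**Contributions:** For the log determinant, under the assumption in Definition 2, we establish the following worst-case ratios.

| Schedule | Horizon $T$ given | No horizon given, ratio at time $t$ |
|---|---|---|
| Greedy | exactly $T$ | exactly $t$ |
| Best deterministic | between $\sqrt T$ and $2\sqrt T+2$ | not $o(t)$ |
| Best random, in expectation | exactly $H_T$ | $(1+\epsilon)H_t+O_\epsilon(1)$ for any $\epsilon>0$ |

The deterministic loss of order $\sqrt T$ can recur forever, so it is not only a start-up effect. We also construct a random schedule with ratio $2n$ at all times, and show that $2n$ cannot be replaced by anything below $n$. The lower bounds hold regardless of computing power. The schedules with ratios $2\sqrt T+2$ and $H_T$ are defined through optimal finite schedules, and we do not claim that they can be found efficiently.

## 2 Preliminaries

### 2.1 Sequences

For a sequence $\sigma$, let $|\sigma|$ be its length and let $\sigma_{[i,j]}=(\sigma_i,\dots,\sigma_j)$. Concatenation is written $\alpha\parallel\beta$. A *random schedule* is a probability distribution over infinite sequences.

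### 2.2 Covariance Updates

Let $W,D\succeq0$ and $AA^\top+W\succ0$. For $P\succ0$, define the time and measurement updates

$$\mathcal T(P)=APA^\top+W,\qquad \mathcal M_D(P)=(P^{-1}+D)^{-1}.$$

For $0\prec P\preceq P'$, we call $\log\det P'-\log\det P$ the *gap* between $P$ and $P'$. The following facts belong to the standard theory of Riccati maps; compare [4,14]. The appendix contains a proof.

**Lemma 1 (Covariance Updates)**

*(a) Both updates preserve the order $\preceq$, and neither increases the gap.*

*(b) The map $\varphi(X)=\mathcal T(X^{-1})^{-1}$ is monotone and concave, and $\varphi(\kappa X)\preceq\kappa\varphi(X)$ for $\kappa\ge1$. The map $\mathcal M_D$ is concave.*

## 3 The Unknown Terminal Time Problem

Consider the system

$$x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+v_t,$$

with $n$ states and $m$ scalar sensors. The noises are independent, white and Gaussian, with covariances $W\succeq0$ and $V\succ0$. At each step a set $S$ of $k$ sensors is read. Its information matrix is $D_S=C_S^\top V_{SS}^{-1}C_S$, and the error covariance changes from $P$ to $\mathcal M_{D_S}(\mathcal T(P))$.

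Let $\Omega^\sigma$ be the covariance reached from $\Sigma_0\succ0$ under a finite schedule $\sigma$. We use the objective of [9, Eq. (6)],

$$F(\sigma)=\log\det\Sigma_0-\log\det\Omega^\sigma,\qquad \mathrm{OPT}_t=\max_{|\sigma|=t}F(\sigma).$$

Thus $\mathrm{OPT}_0=0$. We write $g=\mathrm{OPT}_1$. The *greedy schedule* appends, at each step, a $k$-set that maximizes $F$.

**Definition 2 (Admissible System)** *A system is admissible if*

$$0\prec A\Sigma_0A^\top+W\preceq\Sigma_0.$$

*It is stationary if, in addition, $A\Sigma_0A^\top+W=\Sigma_0$.*

For $W=0$, admissibility reduces to the conditions on $A$ and $\Sigma_0$ in [9, Thm. 13]. We do not need the condition on the sensors imposed there. A stable system started at a nonsingular steady-state covariance is stationary. In that case $F$ is twice the mutual information between the current state and the measurements.

**Definition 3 (Competitive Ratio)** *The ratio of an infinite schedule $\sigma$, possibly random, for horizon $T$ is*

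$$R_T(\sigma)=\sup_{t\ge1}\frac{\mathrm{OPT}_{\min(t,T)}}{\mathbb E\,F(\sigma_{[1,t]})},$$

*where $0/0=1$.*

**Remark 4 (Conventions)** *The stopping time does not depend on the schedule's random choices. Including times $t>T$ requires the schedule to keep performing after the horizon has passed. If only $t\le T$ is counted, the bounds $T$ and $\sqrt T$ below are unchanged, and the value $H_T$ drops by less than one.*

## 4 Limits on the Competitive Ratio

All systems in this section are stationary, with $k=1$ and $V=I$. A *register of length $\ell$* stores the last $\ell$ values of a unit-variance white noise sequence. A collection of independent registers is a stationary system with $\Sigma_0=I$.

### 4.1 Deterministic Schedules

**Example 5 (Two States)** *For $K>1$ and $\eta>0$, take*

$$A=\mathrm{diag}(0,1),\quad W=\mathrm{diag}(1,0),\quad \Sigma_0=I,\quad C=\mathrm{diag}(\sqrt{K\eta},\sqrt\eta).$$

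*If sensor 2 has been used $N_t$ times up to time $t$, then*

$$F(\sigma_{[1,t]})=\mathbf 1\{\sigma_t=1\}\log(1+K\eta)+\log(1+\eta N_t).$$

**Theorem 6** *Let $T\ge2$ and $\epsilon>0$. Each of the following holds for some system in Example 5.*

*(a) The greedy schedule has ratio at least $T-\epsilon$ at time $T$.*

*(b) Every deterministic schedule has ratio at least $\sqrt T-\epsilon$ at some time $t\le T$.*

*(c) For a prescribed positive function $\psi(t)=o(t)$, every deterministic schedule has $\mathrm{OPT}_t>\psi(t)F(\sigma_{[1,t]})$ at some time $t$.*

**PROOF.** As $\eta\to0$, we have $\mathrm{OPT}_t/\eta\to K+t-1$. A schedule that first uses sensor 2 at time $\tau\le T$ has limiting ratio $K+\tau-1$ at that time. A schedule that avoids sensor 2 through time $T$ has limiting ratio $(K+T-1)/K$ at time $T$. Only finitely many prefixes are involved, so one small $\eta$ serves for all of them.

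The greedy schedule always uses sensor 1, so (a) follows by taking $K$ close to 1. For (b), take $K=\sqrt T$. For (c), choose $K$ with $K+t-1>\psi(t)$ for all $t$. Then choose a horizon $T$ with $(K+T-1)/K>\psi(T)$. □

In Example 5 the loss occurs only once. The next theorem shows that it can recur however long the network runs. Its proof, given in the appendix, builds a Gaussian system that behaves like a family of leaking queues.

**Theorem 7** *Let $q\ge2$ be an integer and let $L=q^2$. There is a stationary system with the following property. For every deterministic schedule and every $t_0\ge1$, some $t\in[t_0,t_0+L]$ satisfies*

$$F(\sigma_{[1,t]})\le\frac{4}{\sqrt L}\,\mathrm{OPT}_L,\qquad\text{where }\mathrm{OPT}_L>0.$$

### 4.2 Random Schedules

**Example 8 (Harmonic Registers)** *Take independent registers of lengths $1,\dots,T$. Sensor $\ell$ reads the newest entry of register $\ell$, with squared gain $e^{1/\ell}-1$. Each use of this sensor adds $1/\ell$ to $F$ for exactly $\ell$ steps.*

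**Theorem 9**

*(a) In Example 8, every random schedule has $R_T\ge H_T$. Its ratio exceeds $H_T-1$ at some time $t\le T$.*

*(b) Let $b\ge4$ be an integer and let $T\ge b^{2n+2}$. There is a stationary system with $n$ states on which every random schedule has ratio at least $n(1-3/b)$ at some time $t\le T$.*

**PROOF.** (a) A reading taken $j$ steps before the end is worth at most $1/(j+1)$, and nothing if $j\ge T$. For $j<T$, sensor $j+1$ attains this value. Hence $\mathrm{OPT}_t=H_{\min(t,T)}$.

Each reading contributes at most 1 to the sum of $F$ over time. Therefore $\sum_{t\le N}\mathbb E F(\sigma_{[1,t]})\le N$, and some $t\le N$ has ratio at least $N^{-1}\sum_{t\le N}H_{\min(t,T)}$. This average tends to $H_T$ as $N\to\infty$. For $N=T$ it equals $(1+1/T)H_T-1$.

(b) Let $\tau_i=b^{2i}$. Take diagonal $A$ and $C$ with $A_{ii}^2=1-1/\tau_i$ and $C_{ii}^2=\eta/\tau_i$, and let $\Sigma_0=I$ and $W=I-A^2$. As $\eta\to0$,

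$$\frac{F(\sigma_{[1,t]})}{\eta}\to\sum_{s\le t}\frac1{\tau_{\sigma_s}}\Big(1-\frac1{\tau_{\sigma_s}}\Big)^{t-s}.$$

Summed over $t\le T$, these limits are at most $T$.

For $t\ge b^{2n+1}$, use sensor $i$ whenever $b^{2i-1}\le t-s<b^{2i+1}$. It contributes

$$(1-1/\tau_i)^{\tau_i/b}-(1-1/\tau_i)^{\tau_ib}\ge1-1/b-e^{-b}\ge1-2/b.$$

Thus the limit of $\sum_{t\le T}\mathrm{OPT}_t/\eta$ is at least $Tn(1-1/b)(1-2/b)$, which exceeds $Tn(1-3/b)$. Take $\eta$ small and compare the two sums. □

### 4.3 Other Error Metrics

The logarithmic guarantee of Section 5 does not extend to the other metrics of $\Omega^\sigma$ considered in [9].

**Proposition 10** *Replace $\log\det$ in the definition of $F$ by the trace or by the largest eigenvalue. For every $T\ge2$ and $\epsilon>0$, there is a stationary system on which every random schedule has $R_T\ge T-\epsilon$.*

**PROOF.** Take a unit-variance white state $z_t$ and $T-1$ registers of length $T$, fed by noises $\xi_{j,s}$. Store the register contents scaled by $1/N$. At time $t$, sensor $j<T$ reads $N\xi_{j,t-j+1}$, and sensor $T$ reads

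$$\sqrt N z_t+N\sum_{j<T}\xi_{j,t-T+1}.$$

If the last $T$ sensors used are $(1,\dots,T)$, subtracting their readings leaves $z_t$ with error variance at most $T/(N+T)$. Otherwise, either $z_t$ has not been read, or it is masked by a term $N\xi_{j,t-T+1}$ that appears in no other reading. Its error variance is then at least $N/(N+1)$.

The registers have vanishing variance as $N\to\infty$. So, for either metric, $F$ tends uniformly to the indicator that the schedule ends in $(1,\dots,T)$. This occurs at most once in $T$ consecutive steps. Hence some $t\in[T,2T-1]$ has $\mathbb EF(\sigma_{[1,t]})\le1/T+o(1)$, while $\mathrm{OPT}_T\to1$. □

**Remark 11 (Nonsingular noise)** *The bounds in Theorems 6 and 9 that involve finitely many times do not depend on singularity of $A$ or $W$. Replace $A$ by a nearby invertible $A'$ with $\|A'\|<1$, and set $W=I-A'A'^\top\succ0$. By continuity, the bounds change by an arbitrarily small amount.*

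## 5 Competitive Sensor Schedules

From now on the system is any admissible system, and $k$ is arbitrary.

### 5.1 Subadditivity Under Concatenation

Three inequalities survive the presence of process noise. The first is called postfix monotonicity in [16]. The third limits how quickly information can be lost. The proof is in the appendix.

**Lemma 12** *For all finite schedules $\alpha,\beta,\gamma$:*

*(a) $F(\alpha\parallel\beta)\ge F(\beta)\ge0$;*

*(b) $F(\alpha\parallel\beta)\le F(\alpha)+F(\beta)$;*

*(c) if $|\gamma|\le|\beta|$, then $F(\alpha\parallel\gamma)\ge F(\alpha\parallel\beta)-|\beta|g$.*

In particular, $\mathrm{OPT}_t$ is nondecreasing and $\mathrm{OPT}_t\le tg$.

### 5.2 Greedy and Periodic Schedules

**Theorem 13** *For every admissible system, the greedy schedule satisfies $F(\sigma_{[1,t]})\ge\mathrm{OPT}_t/t$ for all $t$, and has $R_T\le T$. For each $T$ there is a deterministic schedule, with period at most $T$, such that $R_T\le2\sqrt T+2$.*

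**PROOF.** By Lemma 12(a), appending the best single set gives value at least $g$. The greedy choice is no worse, which proves the first statement.

Put $\rho=2\sqrt T+2$, $M=\mathrm{OPT}_T$ and $v=M/\rho$. It suffices to achieve $\min(v,tg/\rho)$ at every time $t$. If $g\ge v$, repeat the best single set. Assume therefore that $g<v$.

Let $\sigma^*$ be optimal for time $T$, and let $\epsilon=M/(2T)$. We select a piece of $\sigma^*$ with steady growth, as in Pliss's lemma [12]. Choose $s\in\{0,\dots,T\}$ to minimize $F(\sigma^*_{[1,s]})-\epsilon s$. The minimum is at most zero, so $s<T$. For $\beta=\sigma^*_{[s+1,T]}$, Lemma 12(b) gives

$$F(\beta_{[1,j]})\ge\epsilon j\quad(1\le j\le|\beta|),\qquad F(\beta)\ge M/2.\tag{1}$$

Let $d=\lfloor2T/\rho\rfloor$. Since $\rho(\rho-2)\ge4T$,

$$dg\le2TM/\rho^2\le M/2-v.\tag{2}$$

Also $|\beta|g\ge M/2$, so $|\beta|>d$. Delete the last $d$ entries of $\beta$ to obtain $\alpha$, and repeat $\alpha$ forever.

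Suppose time $t$ falls at position $j$ of a copy of $\alpha$. By Lemma 12(a), we may discard any initial part of the schedule when bounding $F$ from below.

- If $j>d$, then (1) gives a value of at least $\epsilon(d+1)\ge v$.
- If $j\le d$ and this is not the first copy, then Lemma 12(c) and (2) give $F(\alpha\parallel\alpha_{[1,j]})\ge F(\beta)-dg\ge v$.
- In the first copy, the value is at least $\epsilon t$. Here $\epsilon>\rho g/(2T)\ge g/\rho$. □

### 5.3 Random Schedules

Define the *mean* of a nonempty block $\beta$, and the best mean up to length $\ell$, by

$$\mu(\beta)=\frac1{|\beta|}\sum_{j=1}^{|\beta|}F(\beta_{[1,j]}),\qquad \nu_\ell=\max_{1\le|\beta|\le\ell}\mu(\beta).$$

Let $\beta^\ell$ attain $\nu_\ell$. The next two lemmas bound the optimum from above, and a periodic schedule from below, in terms of these means.

**Lemma 14** *For every $t\ge1$,*

$$\mathrm{OPT}_t\le\nu_t+\sum_{\ell<t}\frac{\nu_\ell}{\ell+1}.$$

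**PROOF.** Let $\sigma^*$ be optimal for time $t$. Lemma 12(b) gives

$$\mathrm{OPT}_t\le F(\sigma^*_{[1,j]})+\mathrm{OPT}_{t-j}\qquad(1\le j\le t).$$

Averaging over $j$ yields $\mathrm{OPT}_t\le\nu_t+u_t$, where $u_t=t^{-1}\sum_{i=0}^{t-1}\mathrm{OPT}_i$. Now $u_1=0$, and

$$u_{t+1}=\frac{tu_t+\mathrm{OPT}_t}{t+1}\le u_t+\frac{\nu_t}{t+1}.$$

Summing these inequalities proves the lemma. □

**Lemma 15** *Repeat $\beta^\ell$ periodically, starting at a uniformly random position. Then, for every $t$,*

$$\mathbb E F(\sigma_{[1,t]})\ge\nu_\ell\min(1,t/\ell).$$

**PROOF.** Let $p=|\beta^\ell|$ and $f_e=F(\beta^\ell_{[1,e]})$. The position $e$ occupied at time $t$ is uniform on $\{1,\dots,p\}$.

If $e\le t$, the schedule ends in $\beta^\ell_{[1,e]}$, so its value is at least $f_e$. This settles the case $t\ge p$.

If $e>t$, the schedule equals $\beta^\ell_{[e-t+1,e]}$, whose value is at least $f_e-f_{e-t}$. Hence, for $t<p$,

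$$p\,\mathbb EF(\sigma_{[1,t]})\ge\sum_{e=1}^pf_e-\sum_{e=1}^{p-t}f_e\ge p\nu_\ell-(p-t)\nu_\ell=t\nu_\ell.$$

The second inequality holds because the prefix of length $p-t$ has mean at most $\nu_\ell$. Finally, $p\le\ell$. □

**Theorem 16** *Set $\omega_\ell=1/(\ell+1)$ for $\ell<T$, and $\omega_T=1$. Choose $\ell$ with probability $\omega_\ell/H_T$, and repeat $\beta^\ell$ from a uniformly random position. For every admissible system, this schedule has $R_T\le H_T$.*

**PROOF.** The weights sum to $H_T$. By Lemma 15,

$$H_T\,\mathbb EF(\sigma_{[1,t]})\ge\Phi(t):=\sum_{\ell=1}^T\omega_\ell\nu_\ell\min(1,t/\ell).$$

For $t\le T$,

$$\sum_{\ell=t}^T\frac{\omega_\ell\,t}{\ell}=t\sum_{\ell=t}^{T-1}\frac1{\ell(\ell+1)}+\frac tT=1.$$

Since $\nu_\ell$ is nondecreasing, it follows that

$$\Phi(t)\ge\sum_{\ell<t}\frac{\nu_\ell}{\ell+1}+\nu_t\ge\mathrm{OPT}_t,$$

by Lemma 14. For $t>T$, we have $\Phi(t)=\Phi(T)$. □

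Together with Theorem 9(a), this shows that the worst-case ratio of the best random schedule is exactly $H_T$, for every $T$.

The horizon can be removed at little cost. We use geometric restarts with a random offset, a standard device in online search [10].

**Corollary 17** *For every admissible system and integer $r\ge3$, there is a random schedule such that, for all $t\ge1$,*

$$\mathbb EF(\sigma_{[1,t]})\ge\frac{1-2/r}{H_t+r}\,\mathrm{OPT}_t.$$

**PROOF.** Choose $J$ uniformly from $\{0,\dots,r-1\}$. The restart times are $0$ and $2^{J+ir}$ for $i\ge0$. Between consecutive restart times $a<a'$, run a fresh copy of the schedule of Theorem 16 with horizon $a'$.

Fix $t$, and let $a<t\le a'$. Then $a'\le2^rt$, so $H_{a'}\le H_t+r$. The definition of $\Phi$ gives $\Phi(t-a)\ge(1-a/t)\Phi(t)$. By Lemma 12(a), the expected value given $J$ is therefore at least $(1-a/t)\mathrm{OPT}_t/(H_t+r)$. Finally,

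$$\mathbb Ea\le\frac1r\sum_{2^j<t}2^j\le\frac{2t}r.\qquad□$$

### 5.4 A Bound in Terms of the State Dimension

Theorem 9(b) uses one state for each time scale. The next result shows that a large ratio does require many states.

Choose a distribution $\pi$ on the $k$-sets to maximize $\log\det\bar D$, where $\bar D=\sum_S\pi_SD_S$. The determinant is taken on the sum of the ranges of the $D_S$. If all $D_S$ vanish, any $\pi$ will do. This is a $D$-optimal design [11]. For $k=1$ it is a convex program in $m$ variables, and it does not involve $A$, $W$ or $T$.

**Theorem 18** *Toss a fair coin once. On heads, repeat the best single set. On tails, draw the set at each step independently from $\pi$. For every admissible system with $n$ states and every $t$,*

$$\mathbb EF(\sigma_{[1,t]})\ge\frac{\mathrm{OPT}_t}{2n}.$$

The proof is in the appendix.

For the matching lower bound, take $b=4$ in Theorem 9(b), apply it with $\min\{n,\lfloor\log_{16}T\rfloor-1\}$ states when this number is positive, and pad with unobserved white states. With Theorems 16 and 18, this shows that the worst-case ratio of the best random schedule is $\Theta(\min\{n,\log T\})$ for $T\ge2$. For fixed $n$, its limit as $T\to\infty$ lies between $n$ and $2n$.

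## 6 Future Directions and Conclusions

### 6.1 Remaining Gaps

Two constants remain undetermined: the coefficient of $\sqrt T$ for deterministic schedules, and the coefficient of $n$ for random ones. Each lies between 1 and 2. It is also open what ratio can be attained in polynomial time.

### 6.2 Conclusions

Under process noise, no horizon-independent constant guarantee holds for all admissible systems, whatever rule builds the schedule. Ignorance of the terminal time costs a factor of order $\sqrt T$ for deterministic schedules and exactly $H_T$ for random ones, against $T$ for the greedy algorithm. These guarantees hold for arbitrary sensors, because the log determinant objective stays subadditive under concatenation after submodularity is lost.

## A Proofs of Main Results

**PROOF.** [Proof of Lemma 1] (a) Order preservation is immediate. Inversion reverses order and preserves the gap. Congruence by an invertible matrix also preserves the gap. Adding $B\succeq0$ to both matrices cannot increase the gap, because

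$$\log\det(P+B)-\log\det P=\log\det(I+B^{1/2}P^{-1}B^{1/2})$$

is nonincreasing in $P$. When $A$ is invertible, both updates are compositions of these operations. Singular $A$ follows by continuity.

(b) The least-norm formula gives

$$z^\top\varphi(X)z=\min\{x^\top Xx+\|u\|^2:\ Ax+W^{1/2}u=z\}.$$

This is a minimum of nondecreasing affine functions of $X$ with nonnegative constant terms. The three properties of $\varphi$ follow. The map $\mathcal M_D$ is the special case $A=I$, $W=D$. □

**PROOF.** [Proof of Lemma 12] Allow an extra idle step $\circ$, with $D_\circ=0$. Admissibility and induction give $\Omega^\alpha\preceq\Sigma_0$ for every $\alpha$, so $F\ge0$.

Run $\beta$ from both $\Omega^\alpha$ and $\Sigma_0$. The initial gap is $F(\alpha)$, and the final gap is $F(\alpha\parallel\beta)-F(\beta)$. Lemma 1(a) proves (a) and (b), including for schedules with idle steps.

Let $g_0=F(\circ)$. Replace an idle step in any schedule by a set $S$. Immediately after that step, the covariance decreases with gap $\log\det(I+PD_S)$, for some $P\preceq\mathcal T(\Sigma_0)$. This gap is at most

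$$\log\det(I+\mathcal T(\Sigma_0)D_S)=F(S)-g_0\le g-g_0.\tag{A.1}$$

By Lemma 1(a), the replacement raises the final value by an amount in $[0,g-g_0]$. With $d=|\beta|$ and $j=|\gamma|\le d$, we obtain

$$\begin{aligned}F(\alpha\parallel\beta)&\le F(\alpha\parallel\circ^d)+d(g-g_0)\\&\le F(\alpha\parallel\circ^j)+(d-j)g_0+d(g-g_0)\\&\le F(\alpha\parallel\gamma)+dg.\end{aligned}$$

The second line uses (b). □

**PROOF.** [Proof of Theorem 7] *The system.* For $1\le j\le L$, let $e_j=L$ if $q$ divides $j$, and $e_j=j$ otherwise. Register $j$ has length $e_j$ and is fed by $\xi_{j,s}$, $s\in\mathbb Z$.

Call $(\xi_{1,s},\dots,\xi_{L,s})$ *batch $s$*. Its *age* at time $t$ is $r=t-s+1$. It is *live* if $1\le r\le L$. Its $j$th entry belongs to the state when $1\le r\le e_j$, and has *expired* when $r>e_j$.

Let $G$ be an $L\times L$ matrix with $G_{rj}=0$ for $r>e_j$, and with all other entries algebraically independent. At time $t$, sensor $r$ reads

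$$\sqrt N\sum_jG_{rj}\,\xi_{j,t-r+1}$$

with unit noise. Thus each step reads exactly one live batch, and any live batch can be chosen.

*Reduction to ranks.* Let $y$ collect the readings up to time $t$. Stationarity gives

$$F(\sigma_{[1,t]})=\log\det\mathrm{Cov}(y)-\log\det\mathrm{Cov}(y\mid x_t).$$

This expression is a sum over the independent batches. Fully expired batches contribute zero.

For a live batch, let $E$ be the set of ages at which it has been read, and let $Z$ be its set of expired entries. Its contribution is

$$\log\det(I+NG_{E,\cdot}G_{E,\cdot}^\top)-\log\det(I+NG_{E,Z}G_{E,Z}^\top).$$

As $N\to\infty$, this equals $(\operatorname{rank}G_{E,\cdot}-\operatorname{rank}G_{E,Z})\log N+O(1)$.

The rank of a submatrix of $G$ is the size of a maximum matching in its nonzero pattern [7]. The diagonal of $G$ is nonzero, so $\operatorname{rank}G_{E,\cdot}=|E|$. Put $Q_s(t)=|E|-\operatorname{rank}G_{E,Z}$, and let $Q(t)$ be the sum over live batches. There are $L$ live batches and finitely many submatrices. Hence

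$$F(\sigma_{[1,t]})=Q(t)\log N+O(1),\tag{A.2}$$

uniformly in $\sigma$ and $t$.

*The queue.* When a batch passes from age $r<L$ to age $r+1$, entry $r$ expires unless $q$ divides $r$. Column $r$ is nonzero in every row read so far. Adding it to $Z$ therefore enlarges the maximum matching by one exactly when some row is unmatched. A new reading at age $r+1$ is zero in all expired columns. Consequently,

$$Q_s(t+1)=\big(Q_s(t)-\mathbf 1\{q\nmid r\}\big)^++\mathbf 1\{\text{batch }s\text{ is read at }t+1\}.$$

So $Q_s$ is a queue that gains one unit per reading. If nonempty, it loses one unit per step, except at every $q$th step, which we call a *holiday*.

The schedule $(1,\dots,L)$ reads one batch $L$ times, with $q-1$ holidays between the readings. It ends with $Q=q$. Thus $\mathrm{OPT}_L\ge q\log N-O(1)$.

*Any deterministic schedule.* Call a live batch *active* if its queue is nonempty. Its *run* at time $t$ is the maximal interval ending at $t$ throughout which it is active. A run starts with a reading and a queue of one.

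Suppose the run has length $\lambda$, contains $h$ holidays, and has $u$ times at which the batch is not read. The recursion gives

$$Q_s(t)+u=1+h,\qquad h\le\lceil(\lambda-1)/q\rceil\le q.\tag{A.3}$$

In particular, $u\le q$. We draw two consequences.

First, if two batches are active, the shorter run has length at most $2q$. Indeed, at every time in that run at least one of the two batches is not read.

Second, consider the active batch with the longest run, of length $\lambda$. Every unit in another queue arrived during this run, at a time when this batch was not read. The other queues therefore total at most $u$. By (A.3),

$$Q(t)\le1+\lceil(\lambda-1)/q\rceil.\tag{A.4}$$

Now fix $t_0$. If no batch is active, then $Q(t_0)=0$. Otherwise, take the batch with the longest run, and let $t_1\le t_0+L-1$ be the last time to which that run extends. At time $t_1$ it still has the longest run, so all other runs have length at most $2q$.

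At time $t_1+1$ this batch is inactive, and every run has length at most $2q+1$. By (A.4), $Q(t_1+1)\le3$.

Thus every interval $[t_0,t_0+L]$ contains a time with $F\le3\log N+O(1)$. By the uniformity in (A.2), one sufficiently large $N$ makes this at most $(4/q)\mathrm{OPT}_L$ for all schedules and all $t_0$. □

**PROOF.** [Proof of Theorem 18] First-order optimality of $\pi$ gives $\operatorname{trace}(\bar D^{+}D_S)\le\operatorname{rank}\bar D\le n$ for every $S$, as in [11]. Here $\bar D^+$ is the pseudoinverse, and the range of $\bar D$ contains that of $D_S$. Hence $D_S\preceq n\bar D$.

Set

$$\kappa=1+\max_S\lambda_{\max}(\mathcal T(\Sigma_0)D_S).$$

By (A.1) and $g_0\ge0$, we have $\log\kappa\le g$.

Consider an auxiliary filter that receives the information matrix $\theta\bar D$ at every step. Its inverse covariance satisfies

$$X_0=\Sigma_0^{-1},\qquad X_t(\theta)=\varphi(X_{t-1}(\theta))+\theta\bar D.$$

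Let $\Psi_t(\theta)=\log\det\Sigma_0+\log\det X_t(\theta)$. By Lemma 1(b) and induction, $\Psi_t$ is concave and $X_t(\kappa\theta)\preceq\kappa X_t(\theta)$. Also $\Psi_t(0)\ge0$ and $\Psi_t(n)\ge\mathrm{OPT}_t$. Therefore

$$\Psi_t(1/\kappa)\ge\frac{\Psi_t(n/\kappa)}n\ge\frac{\Psi_t(n)-n\log\kappa}n\ge\frac{\mathrm{OPT}_t}n-g.\tag{A.5}$$

Now let $S$ be drawn from $\pi$, and let $0\prec P\preceq\mathcal T(\Sigma_0)$. The matrix $B_S=P^{1/2}D_SP^{1/2}$ satisfies $0\preceq B_S\preceq(\kappa-1)I$. Hence $(I+B_S)^{-1}\preceq I-B_S/\kappa$, and

$$\mathbb E(I+B_S)^{-1}\preceq I-\mathbb EB_S/\kappa\preceq(I+\mathbb EB_S/\kappa)^{-1}.$$

Equivalently, $\mathbb E\mathcal M_{D_S}(P)\preceq\mathcal M_{\bar D/\kappa}(P)$.

Every predicted covariance of the true filter is at most $\mathcal T(\Sigma_0)$. We can therefore apply Jensen's inequality inductively, as in [8], using the monotonicity and concavity of $\mathcal M_{\bar D/\kappa}\circ\mathcal T$. For independent draws this gives

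$$\mathbb E\,\Omega^{\sigma_{[1,t]}}\preceq X_t(1/\kappa)^{-1}.$$

By concavity of $\log\det$ and (A.5), the expected value on tails is at least $\mathrm{OPT}_t/n-g$. On heads the value is at least $g$, by Lemma 12(a). The average of the two is at least $\mathrm{OPT}_t/(2n)$. □
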